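\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}

\newcommand{\Pd}{\mathbb{P}}
\newcommand{\Ed}{\mathbb{E}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Wc}{\mathcal{W}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}

\begin{document}

\title{Learning the Interference Graph of an\\ Unsynchronized Planar CSMA Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller that records when access points transmit can learn which of them sense each other. Yang, Draper and Nowak showed that this takes order $d^2\log n$ observations in a network with $n$ access points and maximum degree $d$, assuming that all access points contend in common sessions. We determine how far their law extends without common sessions. We use the standard continuous-time model of carrier sensing, with exponential back-offs of rate $\nu$ and exponential packet lengths of mean one, observed in its stationary regime.

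For unit disk interference graphs and $n\ge d^2$, the minimax observation time is of order $\nu^{-2}(1+\nu d)^8\log n$. The quadratic law therefore survives only when $\nu$ is of order $1/d$. For fixed $\nu$ it becomes $d^8\log n$, where eight is the number of mutually non-sensing access points that fit around two neighbors. The usual algorithm, which deletes pairs seen transmitting together, needs order $d^{10}\log n$. We attain the optimal order with a polynomial-time algorithm that also uses the packing constraint, and its analysis needs no bound on the mixing time. For fixed $\nu$, recovering most of the graph still takes order $d^7$, up to a factor $\log n$. Random deployments of constant density are asymptotically as hard as the worst case.
\end{abstract}

\section{Introduction}\label{sec:intro}

Channel assignment, power control and scheduling in a wireless local area network all depend on knowing which access points (APs) interfere. Passive methods such as PIE~\cite{pie} obtain this knowledge from the traffic that the network carries anyway. Their cost is the time for which the network must be watched.

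Yang, Draper and Nowak~\cite{ydn} quantified this cost. Consider $n$ APs that use carrier sense multiple access (CSMA), each sensing at most $d$ others. Two APs that transmit together cannot sense each other, so one may start from the complete graph and delete such pairs. We call this \emph{pairwise elimination}. It is shown in~\cite{ydn} that, for a fixed traffic intensity, pairwise elimination recovers the direct interference graph from $O(d^2\log n)$ observations, and that no method improves on this order.

That analysis divides time into sessions shared by the whole network. Real APs have no such sessions. The authors of~\cite{ydn} regard the assumption as a good approximation, on the grounds that distant APs influence each other weakly, and they support this with simulations of an asynchronous protocol. It is natural to hope that their theorem could be improved by dropping the assumption.

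We show that in general it cannot, and we find the law that takes its place. The obstruction is local. A session boundary silences every AP, so each AP regularly gets a fair chance at the channel. Without boundaries, an AP must wait until all of its neighbors happen to be silent together. If they form several groups that cannot hear each other, every group adds a factor to the wait. The cost of learning is then governed by how many such groups the geometry allows.

We work in the stationary continuous-time CSMA model of~\cite{boorstyn,jiang}, with back-off rate $\nu$. Time is measured in mean packet lengths, and we write
\begin{equation}\label{eq:Lambda}
\Lambda_k=\nu^{-2}(1+\nu d)^k .
\end{equation}
Our main result concerns APs in the plane with a common sensing range, which is the picture underlying~\cite{ydn}. For $d\ge7$ and large $n\ge d^2$, time of order $\Lambda_8\log n$ is necessary and sufficient for exact recovery, with constants that do not depend on $\nu$, $d$ or $n$. Pairwise elimination is no longer optimal, since it needs order $\Lambda_{10}\log n$. We also determine the number of errors made on shorter traces, up to a factor $\log n$, and the time needed for Poisson deployments of constant density. All of our results concern direct interference. We do not treat hidden terminals.

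That CSMA can starve an AP placed between non-sensing neighbors is well known~\cite{garetto}, as is the slow mixing of the model~\cite{zocca}. Its stationary law is the hard-core distribution. The closest work on learning is that of Bresler, Gamarnik and Shah~\cite{bgs_anti}, who study independent samples from this distribution on arbitrary graphs of degree $d$. They show that pairwise elimination succeeds with $e^{O(d)}\log n$ samples at fixed $\nu$. They prove a lower bound exponential in $d$ by joining the centers of two stars, and our hard instances build on that idea. Large induced stars do not occur in unit disk graphs, however, and the number of independent samples does not determine the length of trace that is needed. Learning from a single trajectory without mixing has been studied for Ising models with bounded couplings~\cite{bgs_glauber} and for Gaussian models~\cite{shen}. Neither setting includes hard constraints. To our knowledge, the planar exponents and the algorithm that attains them are new.

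A second related line is graph reconstruction from maximal independent set queries~\cite{kot,ms}. There, order $d^2\log n$ randomized non-adaptive queries are again necessary and sufficient when $d\le n^{1-\epsilon}$. As with the sessions of~\cite{ydn}, every query is answered afresh, so the effect studied here does not arise.

We use the following notation. A graph $G$ has node set $\Vc=\{1,\ldots,n\}$ and edge set $\Ec(G)$, and $\Nc_v$ is the set of neighbors of $v$ in $G$. We write $H\subseteq G$ when $\Ec(H)\subseteq\Ec(G)$. Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences. We have not optimized them.

Section~\ref{sec:form} describes the model and the algorithm. Section~\ref{sec:main} states the bounds, Section~\ref{sec:example} evaluates them on a small network, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

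\section{Problem Formulation}\label{sec:form}

\subsection{CSMA without Common Sessions}

At any time an AP is either \emph{active} (transmitting) or silent. A silent AP is \emph{free} if it senses no active AP. A free AP waits for a random back-off and then sends a packet, provided that it is still free. Nothing aligns the packets of different APs. In particular, one neighbor of an AP may begin a packet while another is in the middle of one.

\subsection{Interference Graph}

Two APs are adjacent in the direct interference graph $G$ if they sense each other. The active APs always form an independent set of $G$. We call $G$ a \emph{unit disk graph} if the APs can be placed in the plane so that two are adjacent exactly when their distance is at most one. Let $\Uc_d$ be the set of such graphs on $\Vc$ with maximum degree at most $d$. The positions are unknown to the controller.

We use two packing facts. Call points \emph{independent} if their pairwise distances exceed one.

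\begin{Lemma}\label{lem:pack}
A closed unit disk contains at most five independent points. The union of two closed unit disks whose centers are at distance at most one contains at most eight independent points.
\end{Lemma}

The first statement holds because two independent points subtend more than $60^\circ$ at the center. The second is due to Wu, Du, Jia, Li and Huang~\cite{wu}, who used it to study connected dominating sets. See also~\cite{wan}, where eight is shown to be attained. Our upper bound for exact recovery uses the geometry only through these facts, so we state it for a larger class.

\begin{Definition}\label{def:class}
For integers $d\ge1$ and $b>a\ge1$, let $\Gc(d,a,b)$ be the set of graphs on $\Vc$ in which
\begin{enumerate}
\item[(i)] every node has degree at most $d$;
\item[(ii)] for every node $v$, independent subsets of $\Nc_v$ have size at most $a$;
\item[(iii)] for every edge $uv$, independent subsets of $\Nc_u\cup\Nc_v$ have size at most $b$.
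\end{enumerate}
\end{Definition}

By Lemma~\ref{lem:pack}, $\Uc_d\subseteq\Gc(d,5,8)$.

\subsection{Inference Problem and Algorithm}\label{sec:alg}

Let $X(t)\subseteq\Vc$ be the set of active APs at time $t$. The controller sees the entire trace $(X(t))_{0\le t\le T}$, with exact start and end times, and must estimate $G$.

The hard case for pairwise elimination is a pair of starved APs. In the plane each can be surrounded by five busy groups, and the two transmit together only after all ten groups have fallen silent. Yet two \emph{adjacent} APs can never have more than eight active neighbors between them. Seeing nine therefore proves that the pair is not an edge. The difficulty is that the neighborhoods are themselves unknown. We resolve it by accepting as witnesses only APs that transmit often, because their neighborhoods are learned early.

The algorithm has three steps.
\begin{enumerate}
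\item Let $\hat G_1$ join every two APs that are never active together. Let $\hat\Nc_v$ be the neighborhood of $v$ in $\hat G_1$.
\item Call an AP \emph{heavy} if it is active for a total time of at least $T/(4d)$.
\item Delete the edge $uv$ from $\hat G_1$ if, at some instant, more than $b$ heavy APs of $\hat\Nc_u\cup\hat\Nc_v$ are active. Output the resulting graph $\hat G_2$.
\end{enumerate}
The graph $\hat G_1$ is the estimator of~\cite{ydn}. For unit disk graphs we take $b=8$. The algorithm uses the degree bound $d$ but not the back-off rate. Its running time is polynomial in $n$ and the number of packets observed.

\subsection{Statistical Model}

\begin{Assumption}\label{as:model}\hspace{1em}
\begin{enumerate}
\item[(i)] Each free AP becomes active at rate $\nu>0$.
\item[(ii)] Each active AP becomes silent at rate one.
\item[(iii)] The initial state $X(0)$ has the stationary law
\begin{equation}\label{eq:pi}
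\pi_G(x)=\nu^{|x|}/Z_G ,
\end{equation}
where $x$ ranges over the independent sets of $G$ and $Z_G$ is the normalizing constant.
\end{enumerate}
\end{Assumption}

Under (i) and (ii), $X$ is a Markov chain that is reversible with respect to~(\ref{eq:pi}). The rate $\nu$ plays the role of the traffic parameter $p$ in~\cite{ydn}. An isolated AP is active for a fraction $\nu/(1+\nu)$ of the time here, and in a fraction $p$ of the sessions there. Assumption~\ref{as:model}-(iii) describes a network that was already running when the observation began. We do not assume that the trace is long enough for the chain to mix. Assumption~\ref{as:model} is in force throughout, except where we explicitly relax it.

\section{Main Results}\label{sec:main}

Sections~\ref{sec:upper} and~\ref{sec:lower} give matching bounds for exact recovery. Section~\ref{sec:pair} treats pairwise elimination, Section~\ref{sec:approx} approximate recovery, and Section~\ref{sec:random} random deployments.

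\subsection{An Upper Bound for Determining $G$}\label{sec:upper}

The following is proved in Appendix~\ref{apx:upper}.

\begin{Theorem}\label{thm:upper}
Let $G\in\Gc(d,a,b)$ and $0<\delta<1$.
\begin{enumerate}
\item[(i)] We have $\Pd(\hat G_2=G)\ge1-\delta$ whenever
\begin{equation*}
T\ge 60(a+1)(b+2)\,\Lambda_b\log(2n^2/\delta).
\end{equation*}
\item[(ii)] If $X(0)$ is an arbitrary independent set instead of a stationary one, the same conclusion holds whenever $T\ge C_b\Lambda_{b+1}\log(4n^2/\delta)$, where $C_b$ depends only on $b$.
\end{enumerate}
In particular, time $O(\Lambda_8\log n)$ suffices for every $G\in\Uc_d$ in the stationary regime.
\end{Theorem}

The proof rests on a dichotomy for a non-adjacent pair $u,v$. If more than $b$ of their neighbors are active for most of the trace, then Step~3 deletes the pair. Otherwise the chain spends much of its time in states from which $u$ and $v$ can be activated by silencing at most $b$ APs. We show that it cannot do so for long without activating both, by combining canonical paths~\cite{ds} with the Feynman--Kac formula~\cite{kl}. The paths change only $u$, $v$ and their neighbors, which is why the mixing time plays no part.

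\subsection{A Minimax Lower Bound for Determining $G$}\label{sec:lower}

The next result applies to all estimators, including randomized ones and those that know $\nu$ and $d$. It is proved in Appendix~\ref{apx:lower}.

\begin{Theorem}\label{thm:lower}
Let $d\ge7$ and $n\ge d^2$, and let $\hat G$ be any estimator.
\begin{enumerate}
\item[(i)] If $T\le c\,\Lambda_8\log n$, then there is a $G\in\Uc_d$ for which
\begin{equation}\label{eq:fail}
\Pd(\hat G=G)\le\exp(-n^{1/4}/33).
\end{equation}
\item[(ii)] If $T\le\frac18\nu^{-2}(1+\nu)^{2d-2}\log n$, then (\ref{eq:fail}) holds for some graph $G$ of maximum degree at most $d$.
\end{enumerate}
\end{Theorem}

For (i) we place two APs at about unit distance and surround them with eight independent clusters. Whether the two sense each other matters only when all eight clusters are silent. Part (ii) uses two stars instead, and is the counterpart for traces of the lower bound in~\cite{bgs_anti}. It shows that on the graph class of~\cite{ydn}, which has no geometric restriction, the cost at fixed $\nu$ is exponential in $d$.

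\textbf{Remark:} Put $\rho=\nu d$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the minimax time over $\Uc_d$ is of order
\begin{equation*}
\Lambda_8\log n=\frac{(1+\rho)^8}{\rho^2}\;d^2\log n .
\end{equation*}
This is of order $d^2\log n$ exactly when $\rho$ stays bounded away from zero and infinity. For fixed $\nu$ it is of order $d^8\log n$. An isolated clique of $d$ APs leaves the channel idle for a fraction $\varepsilon=1/(1+\rho)$ of the time. For $\rho\ge1$, the law of~\cite{ydn} is thus multiplied by a factor of order $\varepsilon^{-6}$. Tuning the protocol to waste less airtime makes the network much harder to learn.

\textbf{Remark:} The lower bounds of this paper do not depend on packet lengths being exponential. They hold for independent lengths with any common distribution of mean one, including fixed lengths. The reason is given after Lemma~\ref{lem:kl}.

\subsection{Matching Bounds for Pairwise Elimination}\label{sec:pair}

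In Appendix~\ref{apx:pair} we show that the estimator of~\cite{ydn} loses a factor of order $(1+\nu d)^2$.

\begin{Theorem}\label{thm:pair}
Let $d\ge7$, $n\ge d^2$ and $0<\delta<1$. If $T\ge C\Lambda_{10}\log(n/\delta)$, then $\Pd(\hat G_1=G)\ge1-\delta$ for every $G\in\Uc_d$. If $T\le c\,\Lambda_{10}\log n$, then (\ref{eq:fail}) holds for $\hat G=\hat G_1$ and some $G\in\Uc_d$.
\end{Theorem}

\subsection{Bounds for Determining Most of $G$}\label{sec:approx}

The instances behind Theorem~\ref{thm:lower} hide only a few edges, so one might hope that the rest of the graph can be learned quickly. Define the minimax number of wrongly classified pairs,
\begin{equation*}
\mathcal R(T)=\inf_{\hat G}\max_{G\in\Uc_d}\Ed\,\bigl|\Ec(\hat G)\,\triangle\,\Ec(G)\bigr| .
\end{equation*}
The empty estimate shows that $\mathcal R(T)\le nd/2$. Appendix~\ref{apx:approx} proves the following.

\begin{Theorem}\label{thm:approx}
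Let $d\ge7$ and $n\ge d^2$.
\begin{enumerate}
\item[(i)] If $T\le c\,\Lambda_8$, then $\mathcal R(T)\ge c\,n\min\{d,\Lambda_8/T\}$.
\item[(ii)] If $T\ge C\Lambda_6\log n$, then $\mathcal R(T)\le Cn\Lambda_8(\log n)/T$.
\end{enumerate}
\end{Theorem}

The estimator in (ii) is a densest member of $\Uc_d$ contained in $\hat G_2$. We do not claim that it can be computed efficiently. Its analysis is a union bound over all unit disk graphs, in the manner of Occam's razor~\cite{occam}.

\textbf{Remark:} Fix $\nu$ and a small $\epsilon>0$. The time needed to bring the expected number of errors below $\epsilon nd$ is then $\Omega(d^7)$ and $O(d^7\log n)$. Tolerating a small fraction of errors saves only one power of $d$.

\subsection{Matching Bounds for Random Deployments}\label{sec:random}

Finally, let the APs be the points of a Poisson process of intensity $\lambda$ in a square of area $n/\lambda$, labeled in random order. Let $G$ be their unit disk graph. Probabilities now refer to both the deployment and the trace. The proof of the next theorem is in Appendix~\ref{apx:random}.

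\begin{Theorem}\label{thm:random}
Fix $\lambda,\nu>0$ and put $T_n=(\log n)^9/(\log\log n)^8$. There are $c,C>0$, depending only on $\lambda$ and $\nu$, such that the following hold as $n\to\infty$. If $T\le cT_n$, every estimator recovers $G$ with probability tending to zero. If $T\ge CT_n$, the algorithm of Section~\ref{sec:alg} with $d=\lceil2\log n/\log\log n\rceil$ recovers $G$ with probability tending to one.
\end{Theorem}

The threshold $T_n$ has the order of $\Lambda_8\log n$ for this value of $d$, so a typical deployment is as hard as the worst one. With common sessions, $O((\log n)^3/(\log\log n)^2)$ observations would suffice by~\cite{ydn}. The theorem is asymptotic, and its proof needs very large $n$. It does not contradict the experiments on small networks reported in~\cite{ydn}.

\section{A Numerical Example}\label{sec:example}

The effect can be seen in a small network directly from our formulas. Take the configuration of Appendix~\ref{apx:lower} with four APs in each cluster. It has $34$ APs and maximum degree at most $21$. The task is to decide whether the two central APs sense each other, the two cases being equally likely.

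With common sessions and $p=1/2$, two non-adjacent APs transmit together in each session with probability at least $p^2/(d+1)^2=1/1936$, by~\cite{ydn}. After $10^4$ sessions, pairwise elimination errs on the central pair with probability below $0.006$.

Now remove the sessions and take $\nu=1$, so that an isolated AP is again active half of the time. After $10^4$ packet times, Lemma~\ref{lem:kl} bounds the divergence between the two cases by $20001/5^8<0.052$. By Pinsker's inequality, every test errs with probability above $0.41$.

\section{Conclusions}\label{sec:concl}

The $d^2\log n$ law for passive interference estimation depends on either common sessions or a back-off rate of order $1/d$. In the stationary continuous-time model on unit disk graphs, the general law is $\nu^{-2}(1+\nu d)^8\log n$. Attaining it requires an estimator that uses the packing constraint as well as simultaneous transmissions.

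Several questions remain open. For the worst initial state we know only that the exponent lies between eight and nine. Our upper bounds require exponential packet lengths, and the two parts of Theorem~\ref{thm:approx} differ by a factor $\log n$.

\appendix

\subsection{Proof of Theorem~\ref{thm:upper}}\label{apx:upper}

Write $w=1+\nu d$ and $\pi=\pi_G$, and let $\Omega$ be the set of independent sets of $G$. We repeatedly use $d\le w/\nu$ and $\nu\le w$. The Dirichlet form of the chain is
\begin{equation*}
\Dc(f)=\sum_{y\in\Omega}\sum_{z\in y}\pi(y)\bigl(f(y)-f(y\setminus\{z\})\bigr)^2 .
\end{equation*}

\subsubsection{An occupation time bound}
The following argument is standard; see~\cite[Appendix~1]{kl}.

\begin{Lemma}\label{lem:fk}
Let $\Ac\subseteq\Omega$, $h:\Omega\to[0,\infty)$ and $R>0$. Suppose that
\begin{equation}\label{eq:poinc}
\sum_{x\in\Omega}\pi(x)h(x)f(x)^2\le R\,\Dc(f)
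\end{equation}
for all $f$ that vanish on $\Ac$. Then the probability that $X$ avoids $\Ac$ on $[0,T]$ and $\int_0^Th(X(t))\,dt\ge s$ is at most $e^{-s/R}$.
\end{Lemma}

\begin{Proof}
Let $Q$ be the generator of the chain killed on entering $\Ac$. It is self-adjoint on $\ell^2(\Omega\setminus\Ac,\pi)$, and $\langle f,Qf\rangle=-\Dc(f)$ when $f$ is extended by zero. By~(\ref{eq:poinc}), $K=Q+\mathrm{diag}(h)/R$ is negative semidefinite. The Feynman--Kac formula gives
\begin{equation*}
\Ed\Bigl[\mathbf 1\{X\text{ avoids }\Ac\}\,e^{\frac1R\int_0^Th(X(t))dt}\Bigr]
=\langle\mathbf 1,e^{TK}\mathbf 1\rangle\le1 .
\end{equation*}
Markov's inequality completes the proof.
\end{Proof}

\subsubsection{Two path inequalities}
For a non-adjacent pair $u,v$, write $\Wc_{uv}=\Nc_u\cup\Nc_v$. This set has at most $2d$ elements and contains neither $u$ nor $v$.

\begin{Lemma}\label{lem:paths}
Let $b>a$, and let $G$ and $H$ satisfy conditions (i) and (ii) of Definition~\ref{def:class}. Inequality~(\ref{eq:poinc}) holds in each of the following cases.
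\begin{enumerate}
\item[(i)] The nodes $u\ne v$ are non-adjacent in $G$, $\Ac=\{x:u,v\in x\}$, $h(x)=\mathbf 1\{u\in x\}$, and $R=8(a+1)w^a/\nu$.
\item[(ii)] With $\Fc=\Ec(H)\setminus\Ec(G)$, the set $\Ac$ consists of the states that contain some pair of $\Fc$,
\begin{equation*}
h(x)=\bigl|\{uv\in\Fc:|x\cap\Wc_{uv}|\le b\}\bigr| ,
\end{equation*}
and $R=R_b:=30(a+1)(b+2)\Lambda_b$.
\end{enumerate}
\end{Lemma}

\begin{Proof}
For any set $\Wc$ of at most $2d$ nodes and any $k\ge0$,
\begin{equation}\label{eq:subsets}
\sum_{S\subseteq\Wc,\ |S|\le k}\nu^{|S|}\le\sum_{l=0}^k\frac{(2\nu d)^l}{l!}\le e^2w^k .
\end{equation}

We prove (ii) first. Fix an ordering $(u,v)$ of each pair in $\Fc$. For every such pair and every $x\notin\Ac$ with $|x\cap\Wc_{uv}|\le b$, define a path from $x$ in four stages:
\begin{enumerate}
\item[1.] silence the nodes of $x\cap\Nc_u$ in increasing order;
\item[2.] activate $u$, if it is silent;
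\item[3.] silence the remaining nodes of $x\cap\Nc_v$ in increasing order;
\item[4.] activate $v$, if it is silent.
\end{enumerate}
All states on the path lie in $\Omega$, and the last one lies in $\Ac$. We stop the path when it first enters $\Ac$. It has at most $b+2$ steps and $f$ vanishes at its end. By the Cauchy--Schwarz inequality, $f(x)^2$ is at most $b+2$ times the sum of the squared increments of $f$ along the path.

Each step moves between $y$ and $y\setminus\{z\}$ for some $y\in\Omega$ and $z\in y$. Fix $(y,z)$. It suffices to show that the sum of $\pi(x)/\pi(y)$, over all $(u,v,x)$ whose path uses this transition, is at most $30(a+1)\Lambda_b$.

Let $S\subseteq\Wc_{uv}$ be the set of nodes silenced strictly before the step. Let $J\subseteq\{u,v\}$ be the set of nodes activated up to and including it. Then $x=(y\setminus J)\cup S$, and so
\begin{equation*}
\pi(x)/\pi(y)=\nu^{|S|-|J|}.
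\end{equation*}
The state before the step is outside $\Ac$. It contains no edge of $G$ and no pair of $\Fc$, so it is independent in $H$. Hence it contains at most $a$ neighbors in $H$ of any given node. We now count the pairs $(u,v)$ and apply~(\ref{eq:subsets}) in each stage.

\emph{Stage 1.} Here $u\in\Nc_z$, so there are at most $d^2$ pairs. Also $J=\varnothing$ and $|S|\le a-1$. The contribution is at most $e^2d^2w^{a-1}\le e^2\Lambda_{a+1}$.

\emph{Stage 2.} Here $u=z$, so there are at most $d$ pairs. Also $J=\{u\}$ and $|S|\le a$. The contribution is at most $e^2dw^a/\nu\le e^2\Lambda_{a+1}$.

\emph{Stage 3.} Here $v\in\Nc_z$, and $u$ is a neighbor of $v$ in $H$ that is active before the step. So there are at most $ad$ pairs. If $J=\{u\}$, then $|S|\le b-1$, which contributes at most $e^2adw^{b-1}/\nu\le e^2a\Lambda_b$. If $J=\varnothing$, then $u\in x$. In that case $x\cap\Nc_u=\varnothing$ and $|S|\le a-1$, which contributes at most $e^2adw^{a-1}\le e^2a\Lambda_{a+1}$.

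\emph{Stage 4.} Here $v=z$, and for the same reason there are at most $a$ pairs. If $J=\{u,v\}$, then $|S|\le b$, which contributes at most $e^2a\Lambda_b$. If $J=\{v\}$, then $u\in x$ and $|S|\le a$, which contributes at most $e^2aw^a/\nu\le e^2a\Lambda_{a+1}$.

Since $\Lambda_{a+1}\le\Lambda_b$, the total is at most $e^2(4a+2)\Lambda_b\le30(a+1)\Lambda_b$. This proves (ii).

For (i), start from $x\notin\Ac$ with $u\in x$, and use stages 3 and 4 only. The path ends in $\Ac$ and has at most $a+1$ steps. A transition $(y,z)$ with $z\in\Nc_v$ has $J=\varnothing$ and $|S|\le a-1$, so its sum is at most $e^2w^{a-1}\le e^2w^a/\nu$. A transition with $z=v$ has $J=\{v\}$ and $|S|\le a$, so its sum is at most $e^2w^a/\nu$. As $e^2<8$, the claim follows.
\end{Proof}

\subsubsection{Analysis of the algorithm}
Let $\Bc$ be the event that some heavy AP has a neighbor in $\hat G_1$ that is not its neighbor in $G$.

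\begin{Lemma}\label{lem:alg}
Let $G\in\Gc(d,a,b)$.
\begin{enumerate}
\item[(i)] Outside $\Bc$ we have $G\subseteq\hat G_2$. Moreover,
\begin{equation*}
\Pd(\Bc)\le n^2\exp\Bigl(-\frac{T}{32(a+1)\Lambda_{a+1}}\Bigr).
\end{equation*}
\item[(ii)] If $H$ satisfies conditions (i) and (ii) of Definition~\ref{def:class}, then
\begin{equation*}
\Pd(H\subseteq\hat G_2)\le\exp\Bigl(-\frac{|\Ec(H)\setminus\Ec(G)|\,T}{2R_b}\Bigr).
\end{equation*}
\end{enumerate}
\end{Lemma}

\begin{Proof}
We always have $G\subseteq\hat G_1$. Let $uv$ be an edge of $G$. Outside $\Bc$, every heavy AP in $\hat\Nc_u\cup\hat\Nc_v$ belongs to $\Nc_u\cup\Nc_v$. Those active at one instant are independent, so there are at most $b$ of them, and Step~3 keeps $uv$.

To bound $\Pd(\Bc)$, fix an ordered non-adjacent pair $(u,v)$. Apply Lemma~\ref{lem:fk} and Lemma~\ref{lem:paths}-(i) with $s=T/(4d)$. Since $dw^a/\nu\le\Lambda_{a+1}$, a union bound over the pairs proves (i).

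For (ii), suppose that $H\subseteq\hat G_2$. Then the trace avoids the set $\Ac$ of Lemma~\ref{lem:paths}-(ii). Fix $uv\in\Fc$. At most $2d$ APs of $\Wc_{uv}$ are not heavy, and together they are active for a time of at most $T/2$. At all other times, every active AP of $\Wc_{uv}$ is heavy and lies in $\hat\Nc_u\cup\hat\Nc_v$. There are at most $b$ such APs, because Step~3 kept $uv$. Thus
\begin{equation}\label{eq:half}
\int_0^T\mathbf 1\{|X(t)\cap\Wc_{uv}|\le b\}\,dt\ge T/2 .
\end{equation}
Summing over $\Fc$ gives $\int_0^Th(X(t))\,dt\ge|\Fc|T/2$, and Lemma~\ref{lem:fk} applies.
\end{Proof}

Now let $H$ range over the graphs whose only edge is a non-edge of $G$. Since $32(a+1)\Lambda_{a+1}\le2R_b$, Lemma~\ref{lem:alg} gives
\begin{equation*}
\Pd(\hat G_2\ne G)\le\Bigl(n^2+\binom n2\Bigr)e^{-T/(2R_b)} .
\end{equation*}
This proves Theorem~\ref{thm:upper}-(i).

\subsubsection{An arbitrary initial state}
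Stationarity was used only through Lemma~\ref{lem:fk}, which we now replace by a direct estimate. Give each AP two independent Poisson clocks. A start clock of rate $\nu$ activates it if it is free, and a stop clock of rate one silences it. Put $\Delta=1/w$.

Let $u,v$ be non-adjacent, and suppose that $|X(t)\cap\Wc_{uv}|\le b$ at a stopping time $t$. A \emph{trial} occupies $[t,t+2\Delta]$ and succeeds if all of the following happen.
\begin{itemize}
\item In the first half, the stop clock of every AP in $X(t)\cap\Wc_{uv}$ rings.
\item In the second half, the start clocks of $u$ and $v$ ring.
\item No start clock in $\Wc_{uv}$ rings, and the stop clocks of $u$ and $v$ do not ring.
\end{itemize}
After a success, $u$ and $v$ are both active. The three conditions involve different clocks. As $1-e^{-y}\ge y/2$ on $[0,1]$, the conditional probability of success is at least
\begin{equation*}
q=e^{-8}(\Delta/2)^b(\nu\Delta/2)^2 .
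\end{equation*}

Begin a trial whenever $|X(t)\cap\Wc_{uv}|\le b$ and no trial is running. If $uv$ survives in $\hat G_2$, then (\ref{eq:half}) holds. So at least $T/(4\Delta)$ trials begin in $[0,T]$, and all but the last end by time $T$ and fail. This has probability at most
\begin{equation*}
2e^{-qT/(4\Delta)}=2e^{-c_bT/\Lambda_{b+1}},
\end{equation*}
where $c_b>0$ depends only on $b$.

For the event $\Bc$, begin trials when $u$ is active. Replace $\Wc_{uv}$ by $\Nc_v$, and do not require the start clock of $u$ to ring. The success probability is at least $q'=e^{-8}(\Delta/2)^a(\nu\Delta/2)$. If $u$ is heavy, at least $T/(8d\Delta)$ trials begin. Hence the probability that $u$ is heavy and never active together with $v$ is at most $2e^{-q'T/(8d\Delta)}\le2e^{-c_b'T/\Lambda_{a+1}}$, for another such constant $c_b'$. A union bound over the pairs proves Theorem~\ref{thm:upper}-(ii).

\subsection{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}

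\subsubsection{The divergence between two gadgets}
Let $\kappa\ge2$ and $m\ge1$. A \emph{$(\kappa,m)$-gadget} is a graph whose nodes are partitioned into cliques $U,U',\Cc_1,\ldots,\Cc_\kappa$ as follows. Each \emph{cluster} $\Cc_l$ has $m$ nodes and is completely joined to at least one of $U$ and $U'$. There are no edges between different clusters. The edges between $U$ and $U'$ are arbitrary. Put
\begin{equation*}
M_\kappa=\nu^{-2}(1+\nu m)^\kappa\ge m^2 .
\end{equation*}

\begin{Lemma}\label{lem:kl}
Let $G_1$ be obtained from a $(\kappa,m)$-gadget $G_0$ by adding $k$ edges between $U$ and $U'$. The laws $P_0$ and $P_1$ of the corresponding traces satisfy
\begin{equation*}
D_{KL}(P_1\|P_0)\le k(1+2T)/M_\kappa .
\end{equation*}
\end{Lemma}

\begin{Proof}
For $i\in\{0,1\}$, write $Z_i=Z_{G_i}$, and let $\phi_i(x)$ be the number of free APs in state $x$ under $G_i$. Every trace that is possible under $G_1$ is possible under $G_0$, and its jumps have the same rates under both. Only the initial law and the holding rates differ. Therefore
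\begin{equation}\label{eq:lr}
\log\frac{dP_1}{dP_0}=\log\frac{Z_0}{Z_1}+\nu\int_0^T(\phi_0-\phi_1)(X(t))\,dt
\end{equation}
almost surely under $P_1$.

Suppose that an AP $v$ is free in $x$ under $G_0$ but not under $G_1$. Then $x$ contains an AP $u$ such that $uv$ is an added edge. Every other AP is adjacent in $G_0$ to $u$ or to $v$, so $x=\{u\}$. Each added edge gives two such choices of $(x,v)$, and the state has probability $\nu/Z_1$ in both. The mean of $\phi_0-\phi_1$ under $\pi_{G_1}$ is thus $2k\nu/Z_1$.

Likewise, the only sets independent in $G_0$ but not in $G_1$ are the added pairs themselves. So $Z_0=Z_1+k\nu^2$. Taking expectations in~(\ref{eq:lr}) gives
\begin{equation*}
D_{KL}(P_1\|P_0)=\log\Bigl(1+\frac{k\nu^2}{Z_1}\Bigr)+\frac{2k\nu^2T}{Z_1}.
\end{equation*}
Finally, $Z_1\ge(1+\nu m)^\kappa$, as we see by counting only the states in which $U$ and $U'$ are silent.
\end{Proof}

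The lemma remains true when packet lengths have any common distribution of mean one. By insensitivity~\cite{boorstyn,vdv}, the stationary active set still has law~(\ref{eq:pi}). Given that set, the residual packet lengths are independent, with a law that does not depend on the graph. All factors involving packet lengths then cancel, and (\ref{eq:lr}) is unchanged.

\subsubsection{Many independent gadgets}
We use the Bretagnolle--Huber inequality~\cite[Lemma~2.6]{tsy},
\begin{equation}\label{eq:bh}
\int\min(dP_0,dP_1)\ge\tfrac12e^{-D_{KL}(P_1\|P_0)} .
\end{equation}
Consider a network with $N$ components that are $(\kappa,m)$-gadgets with $U=\{u\}$ and $U'=\{v\}$. Let each contain its edge $uv$ independently, with probability $\theta$, and let the rest of the graph be known. Put $\theta_*=\min\{\theta,1-\theta\}$.

Different components have independent traces. The posterior law of the $N$ edges is therefore a product, and the best rule decides each edge separately. By~(\ref{eq:bh}) and Lemma~\ref{lem:kl}, each decision is wrong with probability at least $\frac12\theta_*e^{-1-2T/M_\kappa}$. Hence, when $T\le\frac18M_\kappa\log n$, every estimator satisfies
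\begin{equation}\label{eq:product}
\Pd(\hat G=G)\le\exp\Bigl(-\frac{\theta_*N}{2e\,n^{1/4}}\Bigr).
\end{equation}

\subsubsection{A gadget in the plane}
Consider two \emph{centers} $(\pm0.5,0)$ and the eight \emph{sites}
\begin{equation}\label{eq:sites}
(0,\pm0.52),\qquad(\pm0.95,\pm0.88),\qquad(\pm1.49,0).
\end{equation}
The three smallest squared distances between sites are $1.0321$, $1.066$ and $1.0816$, so the sites are independent. The squared distance from a site to a center is $0.5204$, $0.9769$ or $0.9801$, or else it exceeds $2$. Each center is within distance one of exactly five sites, and each site is within distance one of some center.

Among these ten points, every distance except that between the centers differs from one by at least $0.01$. Place $m$ APs within $0.004$ of each site, and place the sets $U$ and $U'$ within $0.004$ of the left and right centers. The resulting unit disk graph is an $(8,m)$-gadget. Only its edges between $U$ and $U'$ depend on the exact positions. If $|U|,|U'|\le m$, its maximum degree is at most $7m$. We put $U$ at $(-0.5,0)$. An AP of $U'$ placed at $(0.498,0)$ is then adjacent to all of $U$, and one placed at $(0.502,0)$ is adjacent to none of $U$.

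\subsubsection{Completing the proof}
For (i), take $m=\lfloor d/7\rfloor\ge d/13$, so that
\begin{equation}\label{eq:compare}
M_\kappa\ge13^{-\kappa}\Lambda_\kappa .
\end{equation}
Use the planar gadget with $|U|=|U'|=1$. It has at most $2d$ nodes. Since $n\ge d^2\ge49$, there is room for
\begin{equation*}
N=\lfloor n/(2d)\rfloor\ge\sqrt n/3
\end{equation*}
copies. Place them far apart and make the remaining APs isolated. Every graph obtained in this way lies in $\Uc_d$. With $\theta=1/2$, inequality~(\ref{eq:product}) bounds the average success probability by $\exp(-n^{1/4}/(12e))$, and $12e<33$. Some graph in the family therefore satisfies~(\ref{eq:fail}). This proves (i) with $c=13^{-8}/8$.

For (ii), attach $d-1$ leaves to each of $u$ and $v$. This is a $(2d-2,1)$-gadget with $2d$ nodes and maximum degree at most $d$. The same argument applies.

\subsection{Proof of Theorem~\ref{thm:pair}}\label{apx:pair}

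Let $G\in\Uc_d$, and let $uv$ be a non-edge. By Lemma~\ref{lem:pack}, every state has $|x\cap\Wc_{uv}|\le10$. Apply Lemma~\ref{lem:paths}-(ii) with $a=5$, $b=10$ and the graph $H$ whose only edge is $uv$. Then $h\equiv1$. By Lemma~\ref{lem:fk}, the pair survives in $\hat G_1$ with probability at most $\exp(-T/(2160\Lambda_{10}))$. A union bound proves the first statement.

For the second, let $m=\lfloor d/7\rfloor$. Take one center in~(\ref{eq:sites}) together with the five sites near it. Put one AP at the center and $m$ APs at each site. Let $G_0$ consist of two distant copies of this configuration, with central APs $u$ and $v$. Then $G_0$ is a unit disk graph and a $(10,m)$-gadget, with at most $2d$ nodes and maximum degree at most $d$.

Let $G_1$ be $G_0$ with the edge $uv$ added. It serves only for comparison and need not be a unit disk graph. The event that $u$ and $v$ are never active together has probability one under $P_1$. By the data processing inequality, its probability under $P_0$ is at least $e^{-D_{KL}(P_1\|P_0)}$. By Lemma~\ref{lem:kl}, this is at least $1/(en^{1/4})$ when $T\le\frac18M_{10}\log n$.

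Now let $G$ consist of $N\ge\sqrt n/3$ distant copies of $G_0$ and isolated APs. These events are independent across the copies, and each of them forces $\hat G_1\ne G$. Hence $\Pd(\hat G_1=G)\le\exp(-n^{1/4}/(3e))$. Together with~(\ref{eq:compare}), this proves the claim.

\subsection{Proof of Theorem~\ref{thm:approx}}\label{apx:approx}

\subsubsection{The lower bound}
We use Assouad's method~\cite{tsy}. Let $m=\lfloor d/7\rfloor$, assume that $T\le M_8/2$, and put
\begin{equation*}
r=\min\{m,\lfloor M_8/(2T)\rfloor\}\ge1 .
\end{equation*}
Take $\lfloor n/(10m)\rfloor$ distant copies of the planar gadget with $|U|=r$ and $|U'|=m$, and make the remaining APs isolated. For each AP in each copy of $U'$, let an independent fair bit decide whether it is adjacent to all of $U$ or to none of $U$. There are at least $n/20$ bits, and all the resulting graphs lie in $\Uc_d$.

Fix all bits but one. The two remaining graphs differ in $r$ edges. By Lemma~\ref{lem:kl}, the divergence between their traces is at most
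\begin{equation*}
r/M_8+2rT/M_8\le2 .
\end{equation*}
The estimate of any one of these $r$ pairs is a test for the bit. By~(\ref{eq:bh}), it is wrong with probability at least $e^{-2}/4$. Different bits govern disjoint sets of pairs, so
\begin{equation*}
\mathcal R(T)\ge\frac{nr}{80e^2}.
\end{equation*}
Finally, $r\ge\frac12\min\{m,M_8/(2T)\}$, and (\ref{eq:compare}) gives (i).

\subsubsection{The upper bound}
A theorem of Warren~\cite{warren}, in the form given in~\cite{alon}, states that $s\ge\ell$ real polynomials of degree at most two in $\ell$ variables have at most $(16es/\ell)^\ell$ sign patterns. A unit disk graph is determined by the signs of $\binom n2$ such polynomials in the $2n$ coordinates. Since $n\ge49$, it follows that $|\Uc_d|\le(4en)^{2n}\le n^{4n}$.

Let $\tilde G$ have the most edges among the members of $\Uc_d$ contained in $\hat G_2$. The empty graph is always a candidate. Put $F=|\Ec(\tilde G)\setminus\Ec(G)|$. By Lemma~\ref{lem:alg}-(ii) with $(a,b)=(5,8)$ and a union bound,
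\begin{equation*}
\Pd(F\ge k)\le\min\{1,\,n^{4n}e^{-kT/(2R_8)}\}.
\end{equation*}
Integrating over $k>0$ gives $\Ed F\le2R_8(4n\log n+1)/T$.

Outside $\Bc$, the graph $G$ is itself a candidate. Then $\tilde G$ has at least as many edges as $G$, and the number of errors is at most $2F$. On $\Bc$ the number of errors is at most $nd$. Put $y=T/(192\Lambda_6)$, and assume that $y\ge6\log n$. Since $e^{y/2}\ge y$, Lemma~\ref{lem:alg}-(i) gives
\begin{equation*}
nd\,\Pd(\Bc)\le n^3d\,e^{-y}\le d/y\le192\,n\Lambda_8/T .
\end{equation*}
Adding the two contributions proves (ii).

\subsection{Proof of Theorem~\ref{thm:random}}\label{apx:random}

Let $d=\lceil2\log n/\log\log n\rceil$. The degree of a given AP is dominated by a Poisson variable of mean $\pi\lambda$. It exceeds $d$ with probability at most $(e\pi\lambda/d)^d=n^{-2+o(1)}$. Thus, with probability tending to one, there are at most $2n$ APs and all degrees are at most $d$. Theorem~\ref{thm:upper}-(i) with $\delta=1/n$ then gives the upper bound.

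For the lower bound, let $m=\lfloor\log n/(20\log\log n)\rfloor$. Choose order $n$ disjoint boxes of side six in the deployment region, and center a copy of the configuration~(\ref{eq:sites}) in each. Draw a disk of radius $0.004$, and of area $\sigma$ say, around each of its ten points. Call a box \emph{good} if it has exactly $m$ APs in each site disk, exactly one AP in each center disk, and no other APs. Since $(m!)^8\le n^{2/5}$, a box is good with probability
\begin{equation*}
e^{-36\lambda}\frac{(\lambda\sigma)^{8m+2}}{(m!)^8}\ge n^{-2/5-o(1)} .
\end{equation*}
The boxes are independent, so at least $\sqrt n$ of them are good with probability tending to one. The APs of a good box are at distance more than one from its boundary. They therefore form a component of $G$, and this component is an $(8,m)$-gadget.

Reveal to the estimator the position of every AP, except the two central APs of each good box. For those, reveal only the disks that contain them. Given this information, their positions are independent and uniform in their disks. Each central pair is then adjacent with an absolute probability $\theta\in(0,1)$, independently of the others, and the rest of $G$ is known.

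If $T\le\frac18M_8\log n$, inequality~(\ref{eq:product}) with $N\ge\sqrt n$ shows that the success probability tends to zero. Since $M_8\ge\nu^6m^8$, this range includes $T\le cT_n$ for a suitable $c$ and all large $n$.

\end{document}
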